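# A logarithmic law for the potential strength of quantum measure transport in open space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum measure transport draws samples by steering a wavefunction with a potential and detecting the particle. Its universality theorem places no bound on the potential, although every device does. Here we determine the potential strength required on $\mathbb R^d$ for a fixed Gaussian input and a fixed propagation time. For every target density, the least amplitude that gives $L^1$ error of order $\varepsilon$ is proportional to the number of binary digits needed to resolve the target, up to constant factors and an additive $O(\log(1/\varepsilon))$. In particular, amplitude $O(\log(1/\delta))$ reaches every distribution on a bounded window to Wasserstein accuracy $\delta$, and this order is necessary for targets on lower-dimensional sets. Only a section of bounded amplitude depends on the target. The aperture and gradients of the potential grow polynomially in $1/\delta$, and such growth cannot be avoided. The construction rests on an exact solution in which a bounded potential widens a wave packet exponentially in time.

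---

Savinson et al. [1] introduced quantum measure transport (QMT), in which Schrödinger evolution carries a Gaussian to a target density and position measurements supply the samples. On a periodic box, they proved that every distribution can be approximated, by prescribing a density path and solving the Madelung equations [2,3] for the potential. They point out that this gives no uniform bound on the potential as the accuracy improves. Their optimal-transport path must cancel the Bohm potential, which varies by an amount of order $\delta^{-2}$ across a Gaussian spot of width $\delta$. Their simulated device, however, has open boundaries and an index contrast of only $0.005$. This raises the question of which distributions a potential of given strength can generate in open space.

Existing results do not settle this question. Control theory provides local exact controllability with distributed potentials [4], approximate controllability in small time [5], and global exact controllability on the circle [6], but not the optimal size of the controls. Compactness and smoothing give qualitative obstructions [7,8]. The quantum speed limit [9] requires an action of at most $\pi\hbar/2$, however fine the target. For programmable waveguides, coupled-mode theory relates the index contrast to the number of guided modes [10], which is a different task in a confined geometry.

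Here we show that the cost is logarithmic in the resolution, with matching upper and lower bounds for each target. Every further digit of the sample costs an action of order $\hbar$.

## The cost of a target distribution

We choose units in which $\hbar$, the mass and the propagation time equal one, and consider
$$
i\partial_t\psi=-\tfrac12\Delta\psi+V(x,t)\psi,\qquad \psi(x,0)=(\pi w^2)^{-d/4}e^{-|x|^2/2w^2},\qquad x\in\mathbb R^d. \tag{1}
$$
The potential is real, bounded and measurable. The output density is $\rho_V=|\psi(\cdot,1)|^2$, and the cost of a probability density $\rho$ is
$$
A_\varepsilon(\rho)=\inf\{\|V\|_\infty:\ \|\rho_V-\rho\|_1\le\varepsilon\}.
$$

We call a probability density *$N$-bit* if it is supported in $[-2^N,2^N)^d$ and constant on the dyadic cubes of side $2^{-N}$. Let $B_\varepsilon(\rho)$ be the least $N\ge0$ for which $\rho$ is within $\varepsilon$ of an $N$-bit density in $L^1$. This number is always finite.

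**Theorem 1 (Logarithmic law).** There is a constant $C=C(d,w)$ such that, for every probability density $\rho$ on $\mathbb R^d$ and every $0<\varepsilon\le\frac12$,
$$
A_\varepsilon(\rho)\le C\big[B_{\varepsilon/2}(\rho)+\log(1/\varepsilon)\big],\qquad
B_{2\varepsilon}(\rho)\le C\big[A_\varepsilon(\rho)+\log(1/\varepsilon)\big]. \tag{2}
$$

For singular targets, we follow ref. [1] and use the Wasserstein distance $W_2$ in a detector window.

**Corollary 2 (Optimal universal approximation).** Let $\mu$ be a probability measure on $\Omega=[-1,1]^d$ and let $0<\delta\le\frac12$.

1. There is a potential with $\|V\|_\infty\le C(d,w)\log(1/\delta)$ for which the particle is detected in $\Omega$ with probability at least $1-\delta$, and its conditional law is within $\delta$ of $\mu$ in $W_2$.
2. Suppose that the support of $\mu$ has upper box dimension less than $d$, as for an empirical measure. Every potential that achieves this accuracy with detection probability at least $\frac12$ satisfies $\|V\|_\infty\ge c\log(1/\delta)-C$, where $c,C>0$ depend on $d$, $w$ and $\mu$.

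The upper bounds come from a device with two sections.

**Theorem 3 (Universal expander and weak hologram).** Let $N\ge0$, $0<\varepsilon\le\frac12$ and $\Lambda=2^N/\varepsilon$. For every $N$-bit density $\rho$ there is a smooth potential with $\|\rho_V-\rho\|_1\le\varepsilon$ and the following properties, where $C=C(d,w)$.

1. For $t\le\frac23$, $V$ is the same for all $N$-bit targets, and $|V|\le C\log\Lambda$.
2. For $t\ge\frac23$, $|V|\le25\pi$.
3. $V$ vanishes for $|x|>\Lambda^C$, and its first derivatives are bounded by $\Lambda^C$.

## Exponential beam expansion

Fine detail in a focal plane requires a wide beam. A bounded static potential supplies only bounded kinetic energy, so it widens a beam at most linearly in time. Randomly fluctuating potentials give faster, power-law growth [11,12]. The next theorem shows that the limit for bounded potentials is exponential.

Write $p_\ell(x)=\ell/[\pi(\ell^2+x^2)]$ for the Cauchy density of width $\ell$. For a normalized state, we measure the tails in position and momentum by
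$$
\mathcal T(\psi)=1+\sup_{R\ge1}R^{1/4}\big(\|1_{|x|>R}\,\psi\|+\|1_{|\xi|>R}\,\hat\psi\|\big).
$$

**Theorem 4 (Fastest spreading in a bounded potential).**

1. There are $\lambda>1$ and a smooth bounded real potential on $\mathbb R\times[0,\infty)$ for which the solution starting from $\sqrt{p_1}$ equals $\sqrt{p_{\lambda^k}}$ at every integer time $k\ge0$.
2. In any dimension, $|V|\le1$ implies $\mathcal T(\psi(t))\le e^{C(1+t)}\,\mathcal T(\psi(0))$ for $t\ge0$, with $C=C(d)$.

To obtain part 1, we add a weak diverging wave $be^{ix^2/2t}$ to a wave $a$ at rest. The weak wave carries the mean current $b^2x/t$, so it moves probability over distances comparable to the current width of the beam. The terms in the Madelung formula for the potential are then of order $x^2$. They cancel to leading order, because the phase of each wave obeys the free Hamilton–Jacobi equation. Supplementary Note 1 turns this cancellation into an exact solution, and Note 2 iterates it. Using a fast oscillation for its quadratic mean goes back to Nash [13].

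Note 3 shapes the expanded beam with three classical optical tools: the lens transformation [14], geometric beam shaping [15] and Bragg coupling [16]. Note 4 derives the lower bounds from the local smoothing estimate [17].

## Photonic interpretation

In the paraxial model of ref. [1], $\|V\|_\infty$ corresponds to $k_0L_z\Delta n$, to first order in the index contrast $\Delta n$. Here $k_0$ is the vacuum wavenumber and $L_z$ is the length of the block. Within this model, the number of output pixels whose probabilities can be freely prescribed grows exponentially with the contrast, and no faster.

Triangular transport needs a new conditional density after each detection. By Theorem 3, only the last section must be reconfigured, and its contrast does not increase with the resolution.

## Discussion and outlook

The Bohm potential of a target does not determine its cost. A suitable path replaces the amplitude $\delta^{-2}$ by $\log(1/\delta)$, and no path improves on this order for a narrow spot.

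The saving concerns amplitude only. At logarithmic amplitude, the aperture must be at least of order $1/[\delta\log^2(1/\delta)]$, and the gradient of the potential at least of order $1/\delta$ (Remark 9). Our beam therefore leaves the detector window and returns, which an absorber at the edge of the window would prevent. We have not optimized the constants, and an optical realization is restricted to angles at which the paraxial equation holds. Whether a logarithmic law also governs prescribed output phases, or several inputs at once, remains open.

## Methods

We write $\|\cdot\|$ for the $L^2$ norm, $\langle x\rangle=(1+x^2)^{1/2}$, $P_t=e^{it\Delta/2}$ and $\mathcal L=i\partial_t+\frac12\Delta$. The Fourier transform is unitary. Constants $C$ may change from line to line.

For bounded real $V$, the Dyson series defines a unitary evolution. Every distributional solution that is continuous in $L^2$ satisfies Duhamel's formula and coincides with this evolution. If $\psi$ is a solution and $\phi$ is a comparison function, then
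$$
\|\psi(t)-\phi(t)\|\le\|\psi(0)-\phi(0)\|+\int_0^t\|(\mathcal L-V)\phi\|\,ds. \tag{3}
$$
We pass between densities and normalized states using $\|\sqrt\rho-\sqrt{\rho'}\|^2\le\|\rho-\rho'\|_1$ and $\||\psi|^2-|\phi|^2\|_1\le2\|\psi-\phi\|$.

# Supplementary information

## Note 1. Transport by interference ripples

This note constructs one step of the expansion in one dimension. We start from a two-wave field, repair its continuity equation, and show that the resulting potential is bounded.

**Lemma 5 (Ripple step).** Let $a_0\in L^2(\mathbb R)$ be smooth and positive, let $h$ be smooth and real, and put $f=h/a_0$ and $g=xh'/a_0$. Suppose that

- (H1) $a_0'/a_0$, $f$ and $g$ are bounded, as is each of their derivatives;
- (H2) $f',g'\in H^1(\mathbb R)$.

There are $\kappa_0,C>0$, depending only on these bounds, such that the following holds for $0<\kappa\le\kappa_0$. The function
$$
a_1^2=a_0^2-\kappa^2(xh^2)'
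$$
is positive. There are a smooth real $V$ and a smooth solution of $\mathcal L\psi=V\psi$ on $\mathbb R\times[1,2]$, with $\psi=a_0$ near $t=1$, $\psi=a_1$ near $t=2$, and
$$
|V|\le C,\qquad |V_x|+|V_t|\le C\langle x\rangle^4,\qquad |\psi|\le Ca_0 .
$$

*Proof.* Put $\theta=x^2/2t$. Let $\mathcal B$ be the algebra of smooth functions of $(x,t,\vartheta)$ that are $2\pi$-periodic in $\vartheta$ and bounded together with each derivative. All bounds will be uniform in small $\kappa$. Such functions are evaluated at $\vartheta=\theta$, so their total derivatives are
$$
D_x=\partial_x+\frac xt\,\partial_\vartheta,\qquad D_t=\partial_t-\frac{x^2}{2t^2}\,\partial_\vartheta .
$$
These map $\langle x\rangle^k\mathcal B$ into $\langle x\rangle^{k+1}\mathcal B$ and $\langle x\rangle^{k+2}\mathcal B$, respectively.

*Step 1: the two-wave field.* Fix a real $\omega\in C_c^\infty(1,2)$ with $\int\omega^2\,dt/t=1$, and let $Z(t)=\int_1^t\omega(s)^2\,ds/s$. Define
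$$
b=\kappa\omega h,\qquad a^2=a_0^2-\kappa^2Z\,(xh^2)'-b^2,\qquad \Psi=a+be^{i\theta}.
$$
Since $(xh^2)'=a_0^2(f^2+2fg)$, for small $\kappa$ we can take $a>0$. Then $a/a_0$ and $b/a_0$ are smooth functions of $(t,f,g)$, and $a_0/2\le|\Psi|\le2a_0$. By construction,
$$
\partial_t(a^2+b^2)+\partial_x(xb^2/t)=0. \tag{4}
$$
Because $\theta_t+\theta_x^2/2=0$,
$$
\mathcal L\Psi=ia_t+\tfrac12a_{xx}+e^{i\theta}\big(iTb+\tfrac12b_{xx}\big),\qquad Tb=b_t+\frac xt\,b_x+\frac b{2t}.
$$
We have $Tb/a_0=\kappa(\omega'f+\omega g/t+\omega f/2t)$, so (H1) gives $\mathcal L\Psi/\Psi\in\mathcal B$. This quotient is not yet real.

The density and current of $\Psi$ are
$$
\tilde\rho=a^2+b^2+2ab\cos\theta,\qquad \tilde j=\frac xt\,b^2+j_{\rm osc},\qquad j_{\rm osc}=\frac xt\,ab\cos\theta+(ab_x-ba_x)\sin\theta .
$$
By (4), the defect in the continuity equation is purely oscillatory:
$$
E:=D_t\tilde\rho+D_x\tilde j=2\operatorname{Im}(\bar\Psi\mathcal L\Psi)=a_0^2\,(e_1\cos\theta+e_2\sin\theta),
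$$
where
$$
a_0^2e_1=2(a\,Tb+ba_t),\qquad a_0^2e_2=\partial_x\big(a^2\,\partial_x(b/a)\big).
$$
Both $e_1$ and $e_2$ lie in $\kappa\mathcal B$, do not depend on $\vartheta$, and vanish near $t=1$ and $t=2$. Since $b/a$ is a smooth function of $(t,f,g)$,
$$
|e_2|+|\partial_te_2|\le C\big(|f'|+|g'|+|f''|+|g''|\big). \tag{5}
$$

*Step 2: repairing the continuity equation.* Let $e\in\mathcal B$ be independent of $\vartheta$ and vanish near $t=1$. We claim that
$$
\int_1^te^{i\theta(x,s)}e(x,s)\,ds=e^{i\theta(x,t)}G(x,t),\qquad G-\frac{2it^2e}{\langle x\rangle^2}\in\langle x\rangle^{-4}\mathcal B. \tag{6}
$$
For $|x|\le1$ this is immediate. For $|x|\ge1$, integrate by parts $k$ times, using $e^{i\theta}=(2is^2/x^2)\,\partial_se^{i\theta}$. The boundary terms contribute $2it^2e/x^2$ and elements of $x^{-4}\mathcal B$ to $G$. The remainder is $O(|x|^{-2k})$, and each derivative costs at most a factor $x^2$. As $k$ is arbitrary, (6) follows. If $e$ also vanishes near $t=2$, the integral over $[1,2]$ has no boundary terms and is a Schwartz function of $x$.

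Set
$$
I=\int_1^tE\,ds,\qquad \Gamma(x)=\int_1^2j_{\rm osc}\,dt .
$$
Then $\Gamma/a_0^2$ and $\Gamma'/a_0^2$ are Schwartz functions with seminorms $O(\kappa)$, and
$$
\frac I{a_0^2}-\frac{2t^2}{\langle x\rangle^2}\,(e_2\cos\vartheta-e_1\sin\vartheta)\in\kappa\langle x\rangle^{-4}\mathcal B. \tag{7}
$$
Integrating the definition of $E$ over $[1,2]$ gives
$$
I(x,2)=a_1^2-a_0^2+\kappa^2(xh^2)'+\Gamma'=\Gamma'.
$$
Define
$$
\rho=\tilde\rho-I+Z\Gamma',\qquad j=\tilde j-Z'\Gamma .
$$
These satisfy $D_t\rho+D_xj=0$ exactly. The pair $(\rho,j)$ equals $(a_0^2,0)$ near $t=1$ and $(a_1^2,0)$ near $t=2$. Moreover, $\rho/\tilde\rho-1\in\kappa\langle x\rangle^{-2}\mathcal B$. For small $\kappa$, therefore, $\rho>0$ and
$$
u:=\tfrac12\log(\rho/\tilde\rho)\in\langle x\rangle^{-2}\mathcal B .
$$

*Step 3: the phase correction.* Let
$$
q=\frac j\rho-\frac{\tilde j}{\tilde\rho}=\frac{\tilde j\,(I-Z\Gamma')}{\rho\tilde\rho}-\frac{Z'\Gamma}{\rho},\qquad \sigma(x,t)=\int_0^xq\big(y,t,\theta(y,t)\big)\,dy .
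$$
We show that $\sigma_t$ is bounded. By (7), $q\in\langle x\rangle^{-1}\mathcal B$, and modulo $\langle x\rangle^{-2}\mathcal B$,
$$
q=\frac{2tx}{\langle x\rangle^2}\;\frac{a_0^2\,(b^2+ab\cos\vartheta)\,(e_2\cos\vartheta-e_1\sin\vartheta)}{(a^2+b^2+2ab\cos\vartheta)^2}.
$$
The term containing $e_1$ is odd in $\vartheta$. The mean $\bar q$ over $\vartheta$ thus belongs to $e_2\langle x\rangle^{-1}\mathcal B+\langle x\rangle^{-2}\mathcal B$. By (5), (H2) and the Cauchy–Schwarz inequality, $\int|\partial_t\bar q|\,dx\le C$.

The other contribution to $\sigma_t$ is the integral of $D_t(q-\bar q)$, an element of $\langle y\rangle\mathcal B$ with zero mean in $\vartheta$. For any $r\in\langle y\rangle^k\mathcal B$ with zero mean, we can write, on $|y|\ge1$,
$$
r=D_yr_1-\partial_yr_1,\qquad r_1=\frac ty\,\partial_\vartheta^{-1}r,
$$
where $\partial_\vartheta^{-1}$ is the primitive with zero mean. Both $r_1$ and $\partial_yr_1$ lie in $\langle y\rangle^{k-1}\mathcal B$ there and have zero mean. Three applications, starting from $k=1$, leave bounded boundary terms and an integrand of size $O(\langle y\rangle^{-2})$. Hence $|\sigma_t|\le C$.

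*Step 4: the potential.* Put $z=u+i\sigma$ and $\psi=\Psi e^z$. This field has no zeros, has density $\rho$ and current $j$, and takes the required values near both ends. The function $V=\mathcal L\psi/\psi$ is real, because $2\rho\operatorname{Im}V=D_t\rho+D_xj=0$. Explicitly,
$$
V=\frac{\mathcal L\Psi}{\Psi}+iD_tu+\frac{D_x\Psi}{\Psi}\,D_xz+\frac12\big(D_x^2z+(D_xz)^2\big)-\sigma_t .
$$
Here $D_xz=D_xu+iq\in\langle x\rangle^{-1}\mathcal B$ and $D_x\Psi/\Psi\in\langle x\rangle\mathcal B$. It follows that $V+\sigma_t\in\mathcal B$, so $V$ is bounded. Finally, $\sigma_{tx}=D_tq=O(\langle x\rangle)$ and $\sigma_{tt}=\int_0^xD_t^2q\,dy=O(\langle x\rangle^4)$, which gives the derivative bound. ∎

Near its two ends, the potential equals $a_0''/2a_0$ and $a_1''/2a_1$. Consecutive steps therefore join smoothly.

## Note 2. A universal beam expander

This note applies Lemma 5 to two families of densities. The first dilates a Cauchy profile. The second grows a Cauchy profile from an exponentially small admixture to a Gaussian.

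Call a function $F$ *regular* if $|F^{(k)}(y)|\le C_k\langle y\rangle^{-k}$ for all $k\ge0$. In that case $F(x/\ell)$ has bounded derivatives, and its first derivative is bounded in $H^1$, uniformly for $\ell\ge1$. Write $p=p_1$ and $\gamma(y)=\pi^{-1/2}e^{-y^2}$.

**Lemma 6 (Two admissible steps).** There is an absolute constant $\lambda\in(1,2]$ such that Lemma 5 provides, with absolute constants, the following steps $a_0^2\to a_1^2$:

1. $p_\ell\to p_{\lambda\ell}$, for every $\ell\ge1$;
2. $\rho_{n,\eta}\to\rho_{n,\lambda\eta}$, for $n\ge1$ and $e^{-n}\le\eta\le1/\lambda$, where
$$
\rho_{n,\eta}(x)=n^{-1/2}\big[(1-\eta)\gamma+\eta p\big](x/\sqrt n).
$$

*Proof.* We verify (H1) and (H2) uniformly in all parameters, including $\kappa\in(0,1]$. We can then fix a sufficiently small $\kappa$ and take $\lambda=1+\kappa^2$.

For part 1, let
$$
h^2=\kappa^{-2}\int_1^{1+\kappa^2}p_{s\ell}\,\frac{ds}s .
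$$
The identity $s\,\partial_sp_{s\ell}=-(xp_{s\ell})'$ gives $p_\ell-\kappa^2(xh^2)'=p_{\lambda\ell}$. The functions $\ell a_0'/a_0$, $f$ and $g$ are regular functions of $x/\ell$, uniformly in $\kappa$. This proves both hypotheses.

For part 2, put $y=x/\sqrt n$ and
$$
k(y)=\frac1y\int_0^y(\gamma-p).
$$
The ratio $p/\gamma=e^{y^2}/[\sqrt\pi(1+y^2)]$ increases with $|y|$ and is less than one at the origin. Both densities have mass $\frac12$ on each half-line, so $k$ is smooth, even and positive. At infinity, $k$ differs from $\arctan(1/y)/(\pi y)$ by a rapidly decaying function. Hence $\sqrt{k/p}$ and $yk'/k$ are regular.

Take $h^2=\eta\,n^{-1/2}k(y)$. Then $\rho_{n,\eta}-\kappa^2(xh^2)'=\rho_{n,\lambda\eta}$, and
$$
a_0=\frac{n^{-1/4}\sqrt{\eta p(y)}}{\nu},\qquad f=\sqrt{k/p}\;\nu,\qquad g=\frac{yk'}{2k}\,f,
$$
where
$$
\nu=(1+e^{-H})^{-1/2},\qquad H=\log\frac\eta{1-\eta}+y^2-\log\big[\sqrt\pi(1+y^2)\big].
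$$
All derivatives of $\nu$ and $\log\nu$ with respect to $H$ are $O(\min\{1,e^{-H}\})$. Also $H_x=O(\langle y\rangle/\sqrt n)$, and the higher $x$-derivatives of $H$ are bounded.

For $|y|\le2\sqrt n$, $H_x$ is bounded. For $|y|\ge2\sqrt n$, the condition $\eta\ge e^{-n}$ gives $H\ge y^2/2-C$, so $e^{-H}$ dominates every power of $H_x$. Thus every $x$-derivative of $\nu$ and $\log\nu$ is uniformly bounded, which proves (H1).

Since $\nu\in(0,1)$ is monotone on each half-line, $\|\nu_x\|_1\le2$. The inequalities $\|\nu_x\|^2\le\|\nu_x\|_1\|\nu_x\|_\infty$ and $\|\nu_{xx}\|^2\le\|\nu_x\|_1\|\nu_{xxx}\|_\infty$ now give (H2). ∎

Repeating the first step indefinitely proves part 1 of Theorem 4.

**Proposition 7 (Expander).** Let $n\ge2$ be even and put $\ell=\lambda^{n/2}$. There is a smooth potential $W$ on $\mathbb R^d\times[0,1]$, with $|W|\le Cn$, that takes $\pi^{-d/4}e^{-|y|^2/2}$ to within $C\ell^{-1/2}$ of $\prod_{k=1}^d\sqrt{p_\ell(y_k)}$ in $L^2$. Here $C=C(d)$.

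*Proof.* Start from $\sqrt{\rho_{n,1/\ell}}$, noting that $1/\ell\ge e^{-n}$. After $n/2$ steps of the second kind, the density is $\rho_{n,1}=p_{\sqrt n}$. After $n/2$ further steps of the first kind, it is $p_{\ell\sqrt n}$.

Rescale space by $y=x/\sqrt n$ and time by $1/n$. This multiplies the potential by $n$ and gives an exact evolution, in unit time, from $[(1-1/\ell)\gamma+p/\ell]^{1/2}$ to $\sqrt{p_\ell}$. The initial state is within $(2/\ell)^{1/2}$ of $\sqrt\gamma$, and unitarity preserves this distance. In $d$ dimensions, add the potentials for the separate coordinates. ∎

## Note 3. Shaping the beam and the upper bounds

This note proves Theorem 3. It suffices to obtain an error $O(\varepsilon)$, since $\varepsilon$ can then be divided by a constant. A quantity is called *polynomial* if it is bounded by $\Lambda^C$, with $C$ depending only on $d$ and $w$.

### 3.1 A hologram of bounded amplitude

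**Proposition 8 (Shaping the momentum density).** There is $C_1=C_1(d)$ with the following property. If $\ell\ge\Lambda^{C_1}$ and $\rho$ is $N$-bit, then a potential with $|W|\le\pi$ takes $\prod_k\sqrt{p_\ell(y_k)}$, in time two, to a state $\phi$ with $\||\hat\phi|^2-\rho\|_1=O(\varepsilon)$.

*Proof.* The exponents $C$ below do not depend on $\ell$ or $\rho$.

*Boxes of equal mass.* The product density $p^{\otimes d}$ has an integrable gradient and mass $O(1/R)$ outside $[-R,R]^d$. It is therefore within $O(\varepsilon^2)$ of an $N'$-bit density, where $N'\ge N$ and $2^{N'}$ is polynomial.

Choose a polynomial integer $M$ larger than $\varepsilon^{-2}$ times the number of $N'$-bit pixels. For both this density and $\rho$, round the pixel masses to multiples of $1/M$ with total one. Cut each pixel of mass $k/M$ into $k$ equal slabs. We obtain disjoint boxes $Q_1,\dots,Q_M$ and disjoint boxes $Q_1',\dots,Q_M'$ such that
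$$
\frac1M\sum_i\frac{1_{Q_i}}{|Q_i|}\qquad\text{and}\qquad\frac1M\sum_i\frac{1_{Q_i'}}{|Q_i'|}
$$
are within $O(\varepsilon^2)$ of $p^{\otimes d}$ and $\rho$ in $L^1$. All coordinates, side lengths and reciprocal side lengths are polynomial.

Fix a nonnegative $\beta\in C_c^\infty((0,1)^d)$ of unit norm, within $\varepsilon$ of the indicator of the cube, with polynomial derivatives up to second order. Let $\beta_Q$ be its normalized affine copy on a box $Q$. Then
$$
\alpha=M^{-1/2}\sum_i\beta_{\ell Q_i}
$$
is within $O(\varepsilon)$ of the initial state.

*The desired phase.* On each $\ell Q_i$, let $S$ be a quadratic polynomial with positive diagonal Hessian whose gradient maps $\ell Q_i$ onto $Q_i'$. Then
$$
|\nabla S|\le\Lambda^C,\qquad |\nabla^2S|+\|\nabla\alpha\|+\|\Delta\alpha\|\le\Lambda^C/\ell. \tag{8}
$$
In one variable, completing the square shows that the Fourier transform of $F(y)e^{i(y^2/2\tau+cy)}$ is a unimodular function times $\tau^{1/2}(P_\tau F)(\tau(\xi-c))$. Moreover, $\|P_\tau F-F\|\le\tau\|F''\|/2$.

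Apply this in each coordinate on each box, where $\tau\le\Lambda^C\ell$ and $\|F''\|\le\Lambda^C\ell^{-2}$. The transform of $\beta_{\ell Q_i}e^{iS}$ is a unimodular function times $\beta_{Q_i'}$, up to an $L^2$ error $\Lambda^C/\ell$. Since the boxes $Q_i'$ are disjoint,
$$
\big\|\,|\widehat{\alpha e^{iS}}|-\sqrt\rho\,\big\|\le C\varepsilon+\Lambda^C/\ell. \tag{9}
$$

*Imprinting the phase.* We pass from $\alpha$ to $\alpha e^{iS}$ through a moving wave. Let $K=\sqrt\ell$ and
$$
\theta_1=Ky_1-\tfrac12K^2t,\qquad \theta_0=\begin{cases}0,&0\le t<1,\\ S-\tfrac12(t-2)|\nabla S|^2,&1\le t\le2.\end{cases}
$$
Take $W=\pi\sin(\theta_0-\theta_1)$ on the boxes $\ell Q_i$, and $W=0$ elsewhere. The waves $u_k=\alpha e^{i[\theta_0+k(\theta_1-\theta_0)]}$ satisfy
$$
Wu_k=\tfrac{i\pi}2\,(u_{k+1}-u_{k-1}).
$$
For any phase $\theta$,
$$
e^{-i\theta}\mathcal L(\alpha e^{i\theta})=-\big(\theta_t+\tfrac12|\nabla\theta|^2\big)\alpha+i\nabla\theta\cdot\nabla\alpha+\tfrac i2\alpha\Delta\theta+\tfrac12\Delta\alpha .
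$$
By (8), on each of the two time intervals,
$$
\|\mathcal Lu_k\|\le\Lambda^C/K\quad(k=0,1),\qquad \|\mathcal Lu_k+K^2u_k\|\le\Lambda^CK\quad(k=-1,2).
$$
With $c_0=\cos(\pi t/2)$ and $c_1=\sin(\pi t/2)$, set
$$
\phi_{\rm app}=c_0u_0+c_1u_1+\frac{i\pi}{2K^2}\,(c_0u_{-1}-c_1u_2).
$$
In $(\mathcal L-W)(c_0u_0+c_1u_1)$, the derivatives of $c_0$ and $c_1$ cancel the coupling between $u_0$ and $u_1$. What remains is $\frac{i\pi}2(c_0u_{-1}-c_1u_2)+O(\Lambda^C/K)$, and the last term of $\phi_{\rm app}$ cancels its main part. Thus $\|(\mathcal L-W)\phi_{\rm app}\|\le\Lambda^C/K$.

Up to $O(K^{-2})$, $\phi_{\rm app}$ equals $\alpha$ at $t=0$, equals $u_1$ on both sides of $t=1$, and equals $-\alpha e^{iS}$ at $t=2$. Equations (3) and (9) complete the proof when $C_1$ is large. ∎

### 3.2 Assembling the device

*Proof of Theorem 3.* The lens transformation
$$
\psi(x,t)=(1-t)^{-d/2}e^{-i|x|^2/2(1-t)}\phi(y,s),\qquad y=\frac x{1-t},\quad s=\frac t{1-t},
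$$
turns (1) into the Schrödinger equation for $\phi$, with potential $W=(1-t)^2V$ and initial state $e^{i|y|^2/2}\psi(y,0)$.

We take $W=0$ for $s\ge4$, that is, for $t\ge\frac45$. Then $|V|\le25|W|$. As $s\to\infty$, free evolution gives $|\phi(y,s)|-s^{-d/2}|\hat\phi(y/s,4)|\to0$ in $L^2$. Letting $t\to1$ therefore yields
$$
\rho_V=|\hat\phi(\cdot,4)|^2 .
$$

*Collimation, $0\le s\le1$.* Fix a smooth positive function $r$ with $r(0)=r'(0)=w$, $r(1)=1$ and $r'(1)=0$. The Gaussian
$$
(\pi r^2)^{-d/4}\exp\Big(-\frac{|y|^2}{2r^2}+\frac{ir'|y|^2}{2r}\Big)
$$
solves the equation with $W=\frac12(r^{-4}-r''/r)|y|^2-d/2r^2$. It joins the initial state to $\pi^{-d/4}e^{-|y|^2/2}$. Restrict this potential to a centred cube of side $C\sqrt{\log\Lambda}$. By (3), the error is $O(\varepsilon)$, and the amplitude is $O(\log\Lambda)$.

*Expansion, $1\le s\le2$.* Use Proposition 7 with the least even $n$ for which $\ell\ge\max\{\Lambda^{C_1},\Lambda^2\}$. Then $n=O(\log\Lambda)$, $\ell$ is polynomial, and the error is $O(\varepsilon)$.

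The bound $|\psi|\le Ca_0$ in Lemma 5 shows that the exact solution used there always has probability $O(\ell/R)$ outside $[-R,R]^d$. By (3), we can restrict the potential to a cube of polynomial size at a further cost $O(\varepsilon)$.

*Shaping, $2\le s\le4$.* Use Proposition 8. This is the only stage that depends on $\rho$, and it begins at $t=\frac23$.

The resulting $W$ is supported on polynomially many space-time boxes within a region of polynomial size. On each box it is smooth, with polynomial first derivatives, and all comparison solutions are polynomially bounded. Multiply $W$ on each box by a smooth cutoff with values in $[0,1]$ and transition width $\Lambda^{-C}$. For large $C$, equation (3) shows that this adds an error $O(\varepsilon)$. The potential is now smooth, and transforming back gives all three properties. ∎

The first inequality of Theorem 1 follows by taking $N=B_{\varepsilon/2}(\rho)$ and accuracy $\varepsilon/2$.

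For part 1 of Corollary 2, spread the mass of $\mu$ uniformly within each dyadic cube of side $2^{-N}$ in $\Omega$. This moves $\mu$ by at most $\sqrt d\,2^{-N}$ in $W_2$. An $L^1$ error $\varepsilon$ leaves detection probability at least $1-\varepsilon$ and adds $O(\sqrt\varepsilon)$ to the conditional $W_2$ error. Take $2^{-N}$ and $\sqrt\varepsilon$ to be small multiples of $\delta$.

## Note 4. Limits on spreading and the lower bounds

This note shows that a bounded potential enlarges the tails of a state by at most a constant factor per unit time. A particle can acquire momentum $R$ at an appreciable rate only if its wave already extends over a distance of order $R$.

### 4.1 Growth of the tails

*Proof of Theorem 4, part 2.* It suffices to treat the coordinate $x_1$ for $0\le t\le1$, and then to sum over coordinates and iterate. Let $\chi$ be smooth with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Write $\chi_R$ for the Fourier multiplier $\chi(\xi_1/R)$. We use two estimates for the free evolution.

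First, change variables from $\xi_1$ to $\xi_1^2/2$ on each half-line and apply Plancherel's theorem in time. This gives the smoothing estimate [17]
$$
\sup_{x_1}\iint|P_t(1-\chi_R)F|^2\,dx_2\cdots dx_d\,dt\le\frac2R\,\|F\|^2 .
$$
Integrating over $|x_1|\le r$ and dualizing, we find, for $G$ supported in that slab,
$$
\Big\|(1-\chi_R)\int_0^tP_{t-s}G(s)\,ds\Big\|\le2\sqrt{r/R}\;\Big(\int_0^t\|G(s)\|^2ds\Big)^{1/2}. \tag{10}
$$

Second, for $R\ge1$ and $0\le t\le1$,
$$
\|1_{|x_1|>4R}\,\chi_RP_t\,1_{|x_1|\le R}\|_{L^2\to L^2}\le CR^{-2}. \tag{11}
$$
Indeed, the kernel in the first coordinate is $(2\pi)^{-1}\int\chi(\xi/R)e^{i(z\xi-t\xi^2/2)}d\xi$, with $|z|\ge3R$. The phase has derivative at least $|z|/3$ in modulus. Two integrations by parts bound the kernel by $C/(Rz^2)$, and Young's inequality gives (11).

Let $R$ range over $1,2,4,\dots,2^J$, and define the finite quantities
$$
X(t)=1+\max_RR^{1/4}\|1_{|x_1|>R}\,\psi(t)\|,\qquad Y(t)=\max_RR^{1/4}\|(1-\chi_R)\psi(t)\| .
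$$
In Duhamel's formula for $(1-\chi_R)\psi$, split $V\psi$ into the slab $|x_1|\le1$, the dyadic shells $r<|x_1|\le2r$ with $1\le r<R$, and the exterior $|x_1|>R$. Use (10) on the slab and the shells, and unitarity on the exterior. Since $\sum_r(r/R)^{1/2}r^{-1/4}\le CR^{-1/4}$,
$$
Y(t)\le Y(0)+C\Big(\int_0^tX^2\,ds\Big)^{1/2}.
$$

To bound $1_{|x_1|>4R}\,\psi(t)$, write $\psi=(1-\chi_R)\psi+\chi_R\psi$. In Duhamel's formula for the second term, split the initial state and the source at $|x_1|=R$, and use (11). This gives
$$
X(t)\le C\Big(Y(t)+X(0)+\int_0^tX\,ds\Big).
$$
Gronwall's inequality for $X^2$ now yields $X(t)+Y(t)\le C[X(0)+Y(0)]$, with $C$ independent of $J$. Let $J\to\infty$. The sum of $X+Y$ over the coordinates is comparable to $\mathcal T$, which proves the claim. ∎

### 4.2 Consequences for sampling

Let $\psi$ solve (1) with $\|V\|_\infty\le A$, and put $n=1+A$. The function $n^{-d/4}\psi(x/\sqrt n,t/n)$ evolves for time $n$ in a potential bounded by one. Dilation by $n^{\pm1/2}$ changes $\mathcal T$ by a factor at most $Cn^{1/8}$. Part 2 of Theorem 4 therefore gives
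$$
\|1_{|x|>R}\,\psi(1)\|+\|1_{|\xi|>R}\,\hat\psi(1)\|\le e^{C(1+A)}R^{-1/4}\qquad(R\ge1). \tag{12}
$$

*Proof of the second inequality of Theorem 1.* Let $\Pi_N$ average a function over the dyadic cubes of side $2^{-N}$. By Poincaré's inequality, $\Pi_N$ changes the part of $\psi(1)$ with frequencies $|\xi|\le R$ by at most $C2^{-N}R$. Take $R=2^{N/2}$ and use (12) for the remaining frequencies and for the spatial tail. Then
$$
\|\psi(1)-1_{[-2^N,2^N)^d}\,\Pi_N\psi(1)\|\le e^{C(1+A)}\,2^{-N/8}.
$$
Normalizing this step function and taking its squared modulus gives an $N$-bit density. It lies within $\varepsilon$ of $\rho_V$ for some $N\le C[A+\log(1/\varepsilon)]$. If $\|\rho_V-\rho\|_1\le\varepsilon$, it lies within $2\varepsilon$ of $\rho$. Taking the infimum over $V$ completes the proof. ∎

*Proof of Corollary 2, part 2.* Let $E$ have volume $0<|E|\le1$. The part of $\psi(1)$ with $|\xi|\le R$ is bounded pointwise by $CR^{d/2}$. Hence
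$$
\|1_E\,\psi(1)\|\le C|E|^{1/2}R^{d/2}+e^{C(1+A)}R^{-1/4}.
$$
The choice $R=|E|^{-2/(2d+1)}$ gives
$$
\int_E\rho_V\le e^{C(1+A)}\,|E|^{1/(2d+1)}. \tag{13}
$$
We may assume that $\delta$ is small. Let $E$ be the $2\delta$-neighbourhood of the support of $\mu$. The assumption on the dimension gives $|E|\le C\delta^c$ for some $c>0$. By Markov's inequality, accuracy $\delta$ in $W_2$ places at least three quarters of the conditional law in $E$. The left side of (13) is then at least $\frac38$, and taking logarithms proves the claim. ∎

**Remark 9 (Aperture and gradients).** Suppose that half of the output probability lies in $|x|\le\delta$, with $\delta$ small. Since $\|1_{|x_1|\le\delta}\,\chi_R\psi\|\le C\sqrt{\delta R}$, we have $\|(1-\chi_R)\psi(1)\|\ge\frac12$ for $R=c/\delta$. If $V$ vanishes for $|x|>L$, then (10) gives
$$
L\,\|V\|_\infty^2\ge c/\delta .
$$
If $V$ is Lipschitz in space, then $\|\nabla\psi(1)\|\le\|\nabla\psi(0)\|+\|\nabla V\|_\infty$, so $\|\nabla V\|_\infty\ge c/\delta$. Polynomial growth in part 3 of Theorem 3 is therefore necessary at logarithmic amplitude.
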